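# The Continuous Dynamic Robbins-Monro Problem and Filtering in White Noise

Claude

*Autonomous unpublished manuscript*

Any countable family of filters for a signal observed directly in Gaussian white noise is converted into one continuous-time procedure for tracking the moving root of an unknown regression function. This function must point towards the root, grow at most linearly and have a nonsingular limiting Jacobian at the root; the motion need only obey a growth bound. If one of the filters converges at a noise level not below that of the linearized problem, the cumulative cost of the procedure is asymptotically no larger than its cost. For Lipschitz regression functions and constant nonsingular noise, a converse inequality is proved. It gives the optimal cost, with its constant, for every continuous Gaussian motion whose mean-square filtering error tends to zero and is not integrable. Convergence at individual instants does not carry over in general.

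**1.** How accurately can the root of an unknown regression function be followed when it moves? Dupač [5], [6] added a trend correction to the Robbins-Monro procedure and obtained convergence and asymptotic normality under a slow linear evolution law; for a linear trend his error is of order $t^{-1/3}$. Wider classes of trends were treated by Uosaki [13] and Ruppert [11], [12]. Later work [1], [2], [4], [9] bounds the error in terms of the variation of the root or of the objective, in several cases optimally up to constant or logarithmic factors. For a root at rest more is known: Lai and Robbins [10] attained the cumulative squared error of the linear problem with known slope, including its constant.

We prove, in continuous time, that this phenomenon extends to general motions. A filter for a directly observed signal can be transferred to the Robbins-Monro problem without knowledge of the regression function, its Jacobian or the noise covariance. No first-order loss occurs if the large errors of the filter are negligible. The filter need not be linear, stable or continuous in the data, and it may converge arbitrarily slowly. Feeding it with linearized observations would not suffice: this requires the Jacobian, gives no control far from the root, and neglects a term whose total energy may be infinite.

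The results concern what is attainable. Our procedure involves integrals over Wiener space and is not a finite-dimensional recursion.

**2.** Matrices carry the operator norm, and $[x]_\delta=|x|^2\,1\{|x|>\delta\}$. A *functional* is a progressively measurable function of time and of a continuous path which is bounded on each finite time interval, uniformly in the path. Our assumptions and definitions are as follows.

(i) $R(t,x)$ and $\sigma(t,x)$ are Borel functions on $[0,\infty)\times\mathbb R^d$, vector-valued and matrix-valued respectively, with $|R(t,x)|\le K_0(1+|x|)$ and $|\sigma(t,x)|\le K_0$.

(ii) There are a positive definite matrix $C$ and $p\in\{0,1\}$ such that for every $\delta>0$, with some $\lambda>0$,
$$(CR(t,x),x)\le-\lambda|x|\,\big(|x|^p+|R(t,x)|\big),\qquad |x|\ge\delta,\ t\ge0 .$$

(iii) As $t\to\infty$ and $x\to0$ jointly, $R(t,x)=Bx+o(|x|)$ and $\sigma\sigma^T(t,x)\to S$, with $B$ nonsingular. We put $\Sigma=B^{-1}S(B^{-1})^T$.

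(iv) The root $\theta(t)$ is a Borel function with $m_\theta=1+\sup_t|\theta(t)|/M(t)<\infty$. Here $M\ge1$ is a given nondecreasing function, which may grow arbitrarily fast.

(v) The loss $\ell$ is a Borel function with $\ell(x)=(Ax,x)+o(|x|^2)$ as $x\to0$, $A$ positive definite, and
$$K_0^{-1}\min(|x|^2,1)\le\ell(x)\le K_0(1+|x|^{2p}).$$

(vi) A *procedure* is a functional $X(t)=X(t,Y)$ of the observed process
$$dY=R(t,X(t)-\theta(t))\,dt+\sigma(t,X(t)-\theta(t))\,d\xi,\qquad Y(0)=0,\tag{1}$$
where $\xi$ is a standard vector Wiener process. Its cost is
$$J(T)=\int_0^T\ell(X(t)-\theta(t))\,dt .$$
A *step procedure* is constant on each cell $[s,s')$ of a fixed locally finite partition. For step procedures, (1) is solved recursively. If $\sigma$ is constant and nonsingular, (1) has a unique weak solution for every procedure.

(vii) A *direct observation at noise level* $\Sigma'$ is a process
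$$dU=\theta(t)\,dt+\Sigma'^{1/2}dW,\qquad U(0)=0,$$
with $W$ a standard Wiener process. A *filter* is a functional $F(t,U)$, and its error is $F(t,U)-\theta(t)$.

**Theorem 1.** *Let $F_1,F_2,\dots$ be filters and $\Sigma_1,\Sigma_2,\dots$ positive definite matrices. There is a step procedure, depending only on them and on $M$, with the following property.*

*Let (i)–(iii) and (v) hold, let $\Sigma_j\ge\Sigma$, and let $\varepsilon>0$. There are $K,\delta>0$ such that, for every $\theta$ satisfying (iv), the procedure and a direct observation at level $\Sigma_j$ can be realized on one probability space with*
$$J(T)\le\int_0^T\big\{(1+\varepsilon)(Ae,e)+K[e]_\delta\big\}\,dt+\zeta\qquad\text{for all }T,\ \text{a.s.}\tag{2}$$
*Here $e$ is the error of $F_j$, and $\zeta\ge0$ satisfies $\mathsf E\zeta\le Km_\theta^4$.*

*In particular, suppose that $e(t)\to0$ and $\limsup v(T)^{-1}\int_0^T(Ae,e)\,dt\le1$ a.s., for a nonrandom $v(T)\to\infty$. Then $\limsup J(T)/v(T)\le1$ a.s.*

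For lower bounds we add one assumption.

(viii) $\sigma$ is a constant nonsingular square matrix, and $R$ is Lipschitz in $x$, uniformly in $t$.

**Theorem 2.** *Assume (i)–(iii), (v) and (viii). Let $X$ be any procedure, let $\alpha>0$, and let $e_0$ be the error at level $\Sigma/\alpha$ of any filter $F_0$. There is a filter whose error $e$ at level $\Sigma/(1+\alpha)$ has the following property. For every $\varepsilon>0$ there are $K,\delta>0$ such that, for all $T$ and all $\theta$ satisfying (iv),*
$$\mathsf E\int_0^T(Ae,e)\,dt\le(1+\varepsilon)\,\mathsf EJ(T)+K\,\mathsf E\int_0^T[e_0]_\delta\,dt+Km_\theta^4 .\tag{3}$$

**Theorem 3.** *Let $\theta$ be a Gaussian process with continuous paths, independent of the noise. There is a step procedure, depending only on the law of $\theta$, with the following property.*

*Assume (i)–(iii), (v) and (viii). Let $P(t)$ be the error covariance of the mean-square optimal filter at level $\Sigma$, and suppose that*
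$$P(t)\to0,\qquad v(T)=\int_0^T\operatorname{tr}AP(t)\,dt\to\infty .$$
*Then $\mathsf EJ(T)/v(T)\to1$, while every procedure has $\liminf\mathsf EJ(T)/v(T)\ge1$.*

*Moreover, the error is asymptotically normal in the following averaged sense. Let $\pi(t)$ be the bounded Lipschitz distance between the law of $X(t)-\theta(t)$ and $N(0,P(t))$, both rescaled by $(\operatorname{tr}AP(t))^{-1/2}$. Then $v(T)^{-1}\int_0^T\pi\,dv\to0$.*

The next result explains why the criterion is cumulative.

**Theorem 4.** *Let $d=1$ and $\sigma=1$. There is a filter $F$ with the following property. For every procedure $X$ there are $R$ satisfying (i)–(iii) and (viii), and $\theta$ with $|\theta|\le1$, such that the error of $F$ tends to $0$ a.s. at every noise level, but $X(t)-\theta(t)$ does not tend to $0$ in probability.*

**Remark 1.** Under (i), the stability condition of [6] implies (ii) with $p=1$, and the quadratic loss is then allowed. The case $p=0$ admits bounded regression functions, such as $-\tanh x$, with bounded loss. An unbounded filter may be projected on the ball of radius $(1+t)M(t)$. For $t\ge m_\theta$ this does not increase $|e|$, and it leaves $e$ unchanged where $|e|\le1$.

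**Remark 2.** By (2), every bound on the cumulative squared error of a filter carries over up to constants. Since (2) and (3) are uniform over classes with bounded $m_\theta$, they also transfer sharp minimax and adaptive bounds, provided that the terms with $[\,\cdot\,]_\delta$ are of smaller order and the optimal constant is continuous in the noise level.

**Remark 3.** Let $\theta(t)=\Phi(t)c$, with $\Phi$ a known continuous matrix function and $c$ standard normal. This covers the evolution law $d\theta/dt=Q(t)\theta+q(t)$ of [6] when $q$ ranges over a known finite-dimensional space. Here
$$P=\Phi\,\mathcal I^{-1}\Phi^T,\qquad \mathcal I(t)=I+\int_0^t\Phi^T\Sigma^{-1}\Phi\,ds,$$
and $v(T)=\log\det\mathcal I(T)$ if $A=\Sigma^{-1}$. For polynomial trends of degree less than $k$ we have $P(t)\sim k^2\Sigma/t$, so the optimal cost in Theorem 3 is asymptotically $k^2\operatorname{tr}(A\Sigma)\log T$. For $k=1$ this is the Lai-Robbins constant. For $k=2$ it replaces the order $T^{1/3}$ corresponding to the rate in [6].

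**3. Proof of Theorem 1.** We prove a more general statement, which will also give Theorems 2 and 3.

**Proposition.** *Let $F_j,f_j$ be functionals and $\Sigma_j$ positive definite matrices, $j\ge1$. There is a step procedure, depending only on them and on $M$, with the following property.*

*Assume (i)–(v), $\Sigma_j\ge\Sigma$ and $\varepsilon>0$. Let $\beta$ be a functional with $|\beta(t,\cdot)|\le K_\beta m_\theta M(t)$. Then the procedure can be realized jointly with a weak solution of*
$$dU=\beta(t,U)\,dt+\Sigma_j^{1/2}dW,\qquad U(0)=0,\tag{4}$$
*so that, with*
$$e=F_j(t,U)-\theta,\qquad D=f_j(t,U)-\beta(t,U)-e,$$
$$\Psi=(1+\varepsilon)(Ae,e)+K\big([e]_\delta+|D|^2\big),$$
*we have*
$$J(T)\le\int_0^T\Psi\,dt+\zeta\quad\text{for all }T,\text{ a.s.},\qquad \zeta\ge0,\quad\mathsf E\zeta\le K'm_\theta^4,\tag{5}$$
$$\mathsf EJ(T)+c_A\,\mathsf E\int_0^T\min(|X-F_j|^2,1)\,dt\le\mathsf E\int_0^T\Psi\,dt+K'm_\theta^4 .\tag{6}$$
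*The constant $c_A>0$ depends only on $A$. The constants $K,\delta>0$ depend only on $\varepsilon,\ell,R,\sigma,\Sigma_j$. The constant $K'$ does not depend on $T$ or $\theta$, and depends on $\beta$ only through $K_\beta$.*

Inequality (2) is the case $f_j=F_j$, $\beta=\theta$, in which $D=0$. The last assertion of Theorem 1 follows because $\int_0^\infty[e]_\delta\,dt<\infty$ when $e\to0$, and $\varepsilon$ is arbitrary.

In proving the Proposition, $K$ and $K'$ denote varying constants with the dependence just described. The letter $\zeta$ denotes varying nonnegative random variables, not depending on time, with $\mathsf E\zeta\le K'm_\theta^4$.

The procedure runs many copies of each filter on mixtures of the real observation and artificial noise. Each copy bets on the increments of $Y$, and $X$ is placed where the bets cancel. An inexpensive shift of the artificial noise gives a suitable copy exactly the input (4). If $X$ were appreciably worse than that copy, its capital would grow faster than the cancellation permits.

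*(a) Construction.* Let $\chi(s)=\min(1,\max(0,s-1))$. A *bet* is a function of one of the forms
$$\varphi(u)=(1-\chi(|u|))\,\Gamma u,\qquad\quad \varphi(u)=-\chi(|u|/\kappa)\,|u|^{q-1}\Gamma u .$$
Here $\Gamma$ is a rational matrix, positive definite in the second form, $\kappa>0$ is rational, and $q\in\{0,1\}$. A *type* is a quadruple $(j,\rho,r,H)$ with rational $\rho,r\in(0,1)$ and a rational matrix $H$. Enumerate all pairs (type, bet) by $i=1,2,\dots$, and write $j(i)$ and $\varphi_i$ for the corresponding entries.

For each integer $n\ge0$, let $b_n$ bound $|F_{j(i)}|$ on $[0,n+1]$ for all $i\le n$. Bets of the first form have compact support, and those of the second form have $\Gamma>0$. Hence there is $c_n>0$ such that
$$(\varphi_i(x-z),x)\le0\qquad\text{for }|x|=c_n,\ |z|\le b_n,\ i\le n .\tag{7}$$
Let $N_n$ exceed $c_n$, $M(n+1)$ and all values $|\varphi_i(x-z)|$ with $|x|\le c_n$, $|z|\le b_n$, $i\le n$.

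Divide $[n,n+1)$ into equal cells of length $h_n\le2^{-n}N_n^{-4}$. For a functional $f$, define $f'$ on the cell $[s,s+h_n)$ as the mean of $f$ over $[s-h_n,s]$, with $f=0$ at negative times. The quantity
$$\Delta_n^j=\int_n^{n+1}\big(|F_j-F_j'|^2+|f_j-f_j'|^2\big)\,dt$$
is bounded and tends to $0$ on every path as $h_n\to0$. Let $\mu_j$ be the law of $\Sigma_j^{1/2}W$. We take $h_n$ so small that
$$\int\exp\big(4^nN_n^2\Delta_n^{j}\big)\,d\mu_j\le2\qquad\text{for }j=j(i),\ i\le n .\tag{8}$$

Let $\omega$ be an auxiliary path with the standard $d$-dimensional Wiener law $\mu$. We define, cell by cell, the procedure $X(t,Y)$, the paths $U^i(t,Y,\omega)$ and the weights $w^i(s,Y,\omega)$, starting from $U^i(0)=0$ and $w^i(0)=1$.

On a cell $[s,s+h_n)\subset[n,n+1)$, let $X$ be the lexicographically smallest solution $x$, $|x|\le c_n$, of
$$\sum_{i\le n}2^{-i}\int w^i(s)\,\varphi_i\big(x-F'_{j(i)}(s,U^i)\big)\,\mu(d\omega)=0 .\tag{9}$$
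The left side is continuous in $x$ and Borel in $Y$. A solution exists by (7) and Brouwer's theorem, and the one selected is Borel in $Y$.

Let $a(t)$ be the time derivative of the quadratic variation matrix of $Y$, so that $a=\sigma\sigma^T(t,X-\theta)$ almost everywhere. For $i$ of type $(j,\rho,r,H)$ put
$$u=X-F_j'(t,U^i),\qquad \iota=1\{|u|\le r,\ (1-\rho)HaH^T\le\Sigma_j\},$$
$$G=\big(\Sigma_j-\iota(1-\rho)^2HaH^T\big)^{1/2}.$$
Note that $G^2\ge\rho\Sigma_j$. Continue $U^i$ over the cell by
$$dU^i=f_j'(t,U^i)\,dt-\iota(1-\rho)(H\,dY-u\,dt)+G\,d\omega .\tag{10}$$
Since $u$ and $f_j'$ are constant on the cell, this is an explicit formula. Its integrands are a.s. determined by the past at time $s$. We take the integrals as limits along step approximations of the integrands with $L^2$-errors at most $2^{-k}$, $k\to\infty$, setting undefined limits equal to $0$. They are then Borel functions of $(Y,\omega)$ whose definition does not involve $R,\sigma,\theta$.

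Finally, let $\Delta Y$ be the increment of $Y$ over the cell, and let $\bar Y=\Delta Y\,1\{|\Delta Y|\le1/(2N_n)\}$. Put
$$w^i(s+h_n)=w^i(s)\big\{1+(\varphi_i(u),\bar Y)\big\}\qquad\text{for }i\le n,$$
and leave the other weights unchanged. Each factor lies in $[1/2,3/2]$. By (9), for every path $Y$ and every partition point $\tau$,
$$\sum_i2^{-i}\int w^i(\tau)\,d\mu=1 .\tag{11}$$

*(b) Change of measure.* Fix a type $(j,\rho,r,H)$; its parameters will be chosen in (e). All indices $i$ of this type share one path $U=U^i$. Write
$$x=X-\theta,\qquad y=F_j'-\theta,\qquad D'=f_j'-\beta-y,\qquad R=R(t,x),$$
so that $u=x-y$. Define
$$b=G^{-1}\big\{\beta-f_j'+\iota(1-\rho)(HR-u)\big\},$$
$$L_t=\exp\Big(\int_0^t(b,d\omega)-\frac12\int_0^t|b|^2ds\Big).$$
The process $b$ is bounded on finite intervals. By Girsanov's theorem ([8], Section 3.5), the canonical space of $(\xi,\omega)$ carries a measure which has density $L_t$ with respect to Wiener measure up to each time $t$. Under it, $\xi$ and $\tilde\omega=\omega-\int b\,dt$ are independent Wiener processes in the joint filtration. This measure is the required realization, and $\mathsf E$ refers to it from now on.

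The law of $Y$ is unchanged, because $Y$ is a function of $\xi$. Equation (10) becomes
$$dU=\beta\,dt-\iota(1-\rho)H\sigma\,d\xi+G\,d\tilde\omega .$$
Its martingale part has quadratic variation $\Sigma_jt$, so $U$ solves (4) by Lévy's theorem.

Let $\tau$ be a partition point and $Z\ge0$ a function of $\xi$ on $[0,\tau]$. Then $\mathsf E[Zw^i(\tau)/L_\tau]$ is the Wiener integral of $Zw^i(\tau)$, which is at most $2^i\,\mathsf EZ$ by (11). The increments of $\xi$ after $\tau$ are independent of the joint past. Therefore
$$\mathsf E\big(w^i(\tau)/L_\tau\mid\xi\big)\le2^i .\tag{12}$$

*(c) Growth of the weights.* For a bet $\varphi$ put
$$g_\varphi=(\varphi(u),R)-2K_0^2|\varphi(u)|^2 .$$
Let $i$ have the fixed type and the bet $\varphi$. Consider a cell in $[n,n+1)$ with $n\ge i$, and abbreviate $N=N_n$, $h=h_n$.

Given the past, $\Delta Y$ is Gaussian. Its mean $\int R\,dt$ has norm at most $Km_\theta Nh$, and its covariance is at most $K_0^2hI$. Thus its conditional fourth moment is at most $Km_\theta^4h^2$. For $z=(\varphi(u),\bar Y)$ we have
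$$|z-(\varphi(u),\Delta Y)|\le8N^4|\Delta Y|^4,\qquad z^2\le(\varphi(u),\Delta Y)^2 .$$
Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, it follows that
$$\mathsf E\big((1+z)^{-1}\mid\text{past}\big)\le1-\int g_\varphi\,dt+Km_\theta^4N^4h^2\le\exp\Big(-\int g_\varphi\,dt+Km_\theta^42^{-n}h\Big),$$
the integrals being taken over the cell. They are determined by the past.

The numbers $2^{-n}h_n$ have sum $2$ over all cells. The maximal inequality for positive supermartingales therefore gives $\int_i^\tau g_\varphi\,dt\le\log w^i(\tau)+\zeta$ for all partition points $\tau\ge i$. The same inequality gives
$$\log L_\tau-\int_0^\tau|b|^2dt=\int_0^\tau(b,d\tilde\omega)-\frac12\int_0^\tau|b|^2dt\le\zeta .$$
On a fixed initial interval, $|g_\varphi|$ and $|b|^2$ are at most $K'm_\theta^2$. So for any fixed integer $t_1\ge i$ and all partition points $\tau\ge t_1$,
$$\int_{t_1}^\tau g_\varphi\,dt\le\log^+\frac{w^i(\tau)}{L_\tau}+\int_{t_1}^\tau|b|^2dt+\zeta .\tag{13}$$

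*(d) Choice of two bets.* This step is deterministic and does not involve the type. We find bets $\varphi,\psi$ and positive constants such that, for all large $t$ and all $x,y$, with $u=x-y$,
$$\ell(x)+\tfrac12\min\big((Au,u),1\big)\le(1+\varepsilon)(Ay,y)+K[y]_{\delta_2}+K_1g_\varphi+K_2g_\psi .\tag{14}$$

Take $\eta>0$ so small that $4\eta I\le A$ and that $\ell(x)\le(1+\varepsilon)\{(Ax,x)-\eta|x|^2\}$ near $0$. Take a rational $\Gamma$ with $|\Gamma^TB-A|<\eta$. By (iii), there is a rational $\delta_1\in(0,1/2]$ such that this bound on $\ell$ and the bound $|\Gamma^TR-Ax|\le\eta|x|$ hold for $|x|\le\delta_1$ and all large $t$. Let
$$\varphi(u)=\gamma(1-\chi(|u|))\Gamma u,$$
with $\gamma>0$ rational and $4\gamma K_0^2|\Gamma|^2\le\eta$.

If $|x|,|y|\le\delta_1$, then
$$\begin{aligned}\frac2\gamma\,g_\varphi&\ge2(Au,x)-\eta|x|^2-2\eta|u|^2\\&=(Ax,x)-\eta|x|^2-(Ay,y)+(Au,u)-2\eta|u|^2\\&\ge\frac{\ell(x)}{1+\varepsilon}-(Ay,y)+\frac12(Au,u).\end{aligned}$$
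For arbitrary $x,y$ we have $|g_\varphi|\le K(1+|y|)$, because $\varphi$ vanishes for $|u|\ge2$. Using (v), we obtain with $K_1=2(1+\varepsilon)/\gamma$
$$\ell(x)+\tfrac12\min\big((Au,u),1\big)\le(1+\varepsilon)(Ay,y)+K_1g_\varphi+K\big(|x|^{2p}1\{|x|>\delta_1\}+[y]_{\delta_1}\big).$$
Thus (14) will follow if we find $\psi$, $c>0$ and $\delta_2\in(0,\delta_1]$ with
$$g_\psi\ge c\,|x|^{2p}1\{|x|>\delta_1\}-K[y]_{\delta_2}.\tag{15}$$

Put $\kappa=\delta_1/3$, and let $\lambda$ correspond to $\kappa/2$ in (ii). Take a rational positive definite $\Gamma_1$ and $\nu\in(0,1/3]$ with $|\Gamma_1-C|+\nu|\Gamma_1|\le\lambda$. Let
$$\psi(u)=-\gamma_1\chi(|u|/\kappa)\,|u|^{p-1}\Gamma_1u,$$
with $\gamma_1>0$ rational and $16\gamma_1K_0^2|\Gamma_1|^2\le\lambda$.

Suppose first that $|y|\le\nu|x|$, so that $\frac23|x|\le|u|\le\frac43|x|$. If $\chi(|u|/\kappa)>0$, then $|x|>\kappa/2$, and (ii) gives
$$-(\Gamma_1u,R)\ge-(Cx,R)-\lambda|x||R|\ge\lambda|x|^{1+p}.$$
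Consequently
$$g_\psi\ge\chi(|u|/\kappa)\,|x|^{2p}\big(\tfrac34\gamma_1\lambda-4K_0^2\gamma_1^2|\Gamma_1|^2\big)\ge\tfrac12\gamma_1\lambda\,\chi(|u|/\kappa)\,|x|^{2p}.$$
This also holds when $\chi(|u|/\kappa)=0$. Since $\chi(|u|/\kappa)=1$ for $|x|>\delta_1$, we get (15) with $c=\gamma_1\lambda/2$.

Suppose next that $|y|>\nu|x|$. Then $|x|,|u|\le(1+1/\nu)|y|$. Put $\delta_2=\kappa/(1+1/\nu)$. If $|y|\le\delta_2$, both sides of (15) vanish. Otherwise $|g_\psi|$ and $|x|^{2p}$ are at most $K|y|^2$. This proves (15) and (14).

*(e) Choice of the type.* Let $\rho\in(0,1)$ be rational. The strict inequalities
$$|HB-I|<\rho,\qquad(1-\rho)HSH^T<\Sigma_j$$
hold for $H=B^{-1}$, hence for some rational $H$. By (iii), there is a rational $r\in(0,1/2]$ such that, for $|x|\le2r$ and all large $t$,
$$|HR-x|\le\rho|x|,\qquad(1-\rho)H\sigma\sigma^TH^T\le\Sigma_j .$$
Put $\delta_3=r\sqrt\rho/2$. The definition of $b$ reads
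$$Gb=\begin{cases}-D'-\rho y+(1-\rho)(HR-x),&\iota=1,\\-D'-y,&\iota=0.\end{cases}$$
We always have $|G^{-1}|^2\le|\Sigma_j^{-1}|/\rho$, and $|G^{-1}|^2=|\Sigma_j^{-1}|$ when $\iota=0$. There are three cases.

- If $|y|\le\delta_3$ and $|u|\le r$, then $|x|\le2r\le1$ and $\iota=1$. Hence $|Gb|\le|D'|+\rho|y|+\rho|x|$.
- If $|y|\le\delta_3$ and $|u|>r$, then $\iota=0$ and $|x|\ge r/2$. Hence $|y|^2\le\rho\min(|x|^2,1)$.
- If $|y|>\delta_3$, then $|Gb|\le|D'|+K|y|$, because $\iota=1$ forces $|x|\le r+|y|$.

Together they give, for almost all large $t$,
$$|b|^2\le3\rho\,|\Sigma_j^{-1}|\big(\min(|x|^2,1)+|y|^2\big)+K\big([y]_{\delta_3}+|D'|^2\big).\tag{16}$$
The constants $K_1,K_2$ were fixed before $\rho$. By (v), we may choose $\rho$ so small that $K_1+K_2$ times the first term on the right is at most $\varepsilon\ell(x)+\varepsilon(Ay,y)$. This fixes the type.

*(f) Conclusion.* Let $i_1,i_2$ be the indices with this type and the bets $\varphi,\psi$. Put
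$$\Lambda(\tau)=\sum_{i\in\{i_1,i_2\}}\log^+\big(w^i(\tau)/L_\tau\big).$$
Choose an integer $t_1\ge i_1,i_2$ beyond which (14) and (16) hold. Integrate (14) and apply (13) and (16). The interval $[0,t_1]$ contributes at most $K'm_\theta^2$. With $2\delta=\min(\delta_2,\delta_3)$, we get at all partition points
$$\begin{aligned}(1-\varepsilon)J(\tau)&+\frac12\int_0^\tau\min\big((Au,u),1\big)\,dt\\&\le\int_0^\tau\big\{(1+2\varepsilon)(Ay,y)+K([y]_{2\delta}+|D'|^2)\big\}\,dt+K\Lambda(\tau)+\zeta .\end{aligned}$$

To remove the primes, use $y-e=F_j'-F_j$ and the elementary inequalities
$$(Ay,y)\le(1+\varepsilon)(Ae,e)+K|y-e|^2,\qquad[y]_{2\delta}\le4[e]_\delta+4|y-e|^2,\tag{17}$$
$$|D'|\le|D|+|f_j'-f_j|+|y-e|,\qquad\min(|X-F_j|^2,1)\le2\min(|u|^2,1)+2|y-e|^2 .$$
The additional terms total at most $K\sum_n\Delta_n^j$. The relative entropy of the law of $U$ on $[0,n+1]$ with respect to $\mu_j$ is at most $K'(n+1)N_n^2m_\theta^2$. By (8) and the entropy inequality,
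$$\mathsf E\Delta_n^j\le4^{-n}N_n^{-2}\big\{K'(n+1)N_n^2m_\theta^2+\log2\big\},\qquad n\ge t_1 .$$
Hence the additional terms can be included in $\zeta$.

Let $\Psi_1$ be $\Psi$ with $1+\varepsilon$ replaced by $(1+\varepsilon)(1+2\varepsilon)$. We have shown that
$$(1-\varepsilon)J(\tau)+c_A\int_0^\tau\min(|X-F_j|^2,1)\,dt\le\int_0^\tau\Psi_1\,dt+K\Lambda(\tau)+\zeta .\tag{18}$$
By (12), $\mathsf E\Lambda(\tau)\le K'$. A single cell contributes at most $Km_\theta^2$ to the left side. Taking expectations at the last partition point $\tau\le T$, and renaming $\varepsilon$, gives (6).

For (5), let $\tau_k$ be the first partition point with $J(\tau_k)\ge k$, for $k\ge1$. These times are functions of $\xi$. By (12), the variable
$$\Xi=\sum_{k:\,\tau_k<\infty}k^{-2}\sum_{i\in\{i_1,i_2\}}w^i(\tau_k)/L_{\tau_k}$$
has $\mathsf E\Xi\le K'$. Moreover $\Lambda(\tau_k)\le2\log(1+k^2\Xi)\le4\log k+2\Xi$. Since $K\log k\le\varepsilon k+K'$, inequality (18) yields
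$$(1-2\varepsilon)k\le\int_0^{\tau_k}\Psi_1\,dt+\zeta\qquad\text{whenever }\tau_k<\infty .$$
Given $T$, let $k$ be the integer part of $J(\tau)$ at the last partition point $\tau\le T$. Then $J(T)\le k+1+Km_\theta^2$, and $\tau_k\le T$ unless $k=0$. As $\varepsilon$ may be taken arbitrarily small, (5) follows. ∎

**Proof of Theorem 2.** We apply the Proposition in dimension $2d$, with the roles of the two problems exchanged. The root is $(\theta,\theta)$, the regression function is $\tilde R(x)=-x$, and the noise covariance is $\tilde\Sigma=\operatorname{diag}(\Sigma,\Sigma/\alpha)$. The loss is
$$\tilde\ell(x_1,x_2)=\tfrac12(Ax_1,x_1)+\tfrac12(Ax_2,x_2).$$
Conditions (i)–(iii) and (v) hold with $p=1$. We take $\Sigma_j=\tilde\Sigma$ for all $j$.

Let $U=(U_1,U_2)$. Here $U_1=-B^{-1}Y$ is generated by the given procedure $X$, and $U_2$ is an independent direct observation at level $\Sigma/\alpha$, to which $F_0$ is applied. With $x=X-\theta$, the process $U$ solves (4) for
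$$\beta=(-B^{-1}R(t,x),\ \theta).$$
The required bound on $\beta$ holds after enlarging $M$ to dominate $|X|$, which does not increase $m_\theta$. Define
$$\begin{aligned}F_j&=(X,X),&f_j&=(0,X)&&\text{if }|X-F_0|\le1/j,\\F_j&=(F_0,F_0),&f_j&=(-B^{-1}R(t,X-F_0),\,F_0)&&\text{otherwise}.\end{aligned}$$
In the first case the error of $F_j$ is $(x,x)$, and $|D|=|B^{-1}R(t,x)-x|$. In the second case the error is $(e_0,e_0)$, and $|D|\le K|e_0|$ by the Lipschitz condition.

The constants in $\Psi$ do not depend on $j$. By (iii) and (v), we can therefore fix $j$ so large that, in the first case,
$$\Psi\le(1+2\varepsilon)\ell(x)\qquad\text{whenever }|x|\le2/j,\ t\ge j .$$
Let $0<\delta_0\le1/(2j)$, and suppose that $|e_0|\le\delta_0$. In the first case $|x|\le2/j$, so this bound applies. In the second case $|x|\ge1/(2j)$, and $\Psi\le K\delta_0^2\le\ell(x)$ if $\delta_0$ is small enough. If instead $|e_0|>\delta_0$, then $\Psi\le K|e_0|^2$ in both cases, since $|x|\le1+|e_0|$ in the first. Thus
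$$\Psi\le(1+2\varepsilon)\ell(x)+K[e_0]_{\delta_0},\qquad t\ge j .$$
For $t<j$ we have $\Psi\le Km_\theta^2$. By (6), the Proposition supplies a step procedure $\tilde X=(\tilde X_1,\tilde X_2)$ whose expected cost is bounded by the right side of (3), after renaming constants.

It remains to turn $\tilde X$ into a filter. If $\tilde Y$ is its observed process, then $\tilde U=\tilde Y+\int\tilde X\,dt$ is a direct observation of $(\theta,\theta)$ at level $\tilde\Sigma$. By recursion over the cells, $\tilde X$ is a functional of $\tilde U$. The process
$$V=(\tilde U_1+\alpha\tilde U_2)/(1+\alpha)$$
is a direct observation of $\theta$ at level $\Sigma/(1+\alpha)$. The difference $\tilde U_1-\tilde U_2$ is independent of $V$, and its law does not involve $\theta$. Averaging $(\tilde X_1+\tilde X_2)/2$ over this difference gives a filter based on $V$. By convexity it satisfies (3). ∎

**Proof of Theorem 3.** The supremum of $|\theta|$ over a finite interval has all moments, so $M$ can be chosen with $\mathsf Em_\theta^4<\infty$. The objects constructed above depend measurably on the path $\theta$. Hence (3) and (6) can be integrated over its law.

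Write $P_{\Sigma'}$ for the optimal error covariance at level $\Sigma'$. The optimal filter is affine. Its error is the sum of a term depending only on $\theta$ and an independent term linear in the noise. Using the filter optimal at one level at the other, we find that
$$\Sigma'\le\Sigma''\le k\Sigma'\quad\text{implies}\quad P_{\Sigma'}\le P_{\Sigma''}\le kP_{\Sigma'}.\tag{19}$$
In particular, the covariances at any two positive definite levels are comparable. The optimal error $e$ at level $\Sigma'$ is centred Gaussian, so $\mathsf E[e]_\delta\le3\delta^{-2}(\operatorname{tr}P_{\Sigma'})^2$. Since $P\to0$ and $v\to\infty$,
$$\mathsf E\int_0^T[e]_\delta\,dt=o(v(T))\qquad\text{for every level and every }\delta>0 .\tag{20}$$

Project each optimal filter on a ball whose radius grows so fast that the squared change has expected integral at most $1$ over $[0,\infty)$. The result is a functional. By (17), it still satisfies (20), and its cost is unchanged to first order. Let $\Sigma_j$ run through the rational positive definite matrices, let $F_j=f_j$ be the corresponding projected filters, and let $X$ be the procedure of the Proposition.

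Given $\alpha>0$, choose $j$ with $\Sigma\le\Sigma_j\le(1+\alpha)\Sigma$. By (6), (19) and (20),
$$\mathsf EJ(T)+c_A\,\mathsf E\int_0^T\min(|X-F_j|^2,1)\,dt\le\big\{(1+\varepsilon)(1+\alpha)+o(1)\big\}v(T).\tag{21}$$
For an arbitrary procedure, apply Theorem 2 with $F_0$ the projected optimal filter at level $\Sigma/\alpha$. By (19), the left side of (3), averaged over $\theta$, is at least $v(T)/(1+\alpha)$. By (20),
$$v(T)/(1+\alpha)\le(1+\varepsilon)\mathsf EJ(T)+o(v(T)).$$
Letting $\varepsilon,\alpha\to0$ proves both assertions about the cost.

Let $\hat F$ be the unprojected optimal filter at level $\Sigma_j$. Subtracting the lower bound from (21) gives
$$\limsup_{T\to\infty}\frac1{v(T)}\,\mathsf E\int_0^T\min(|X-\hat F|^2,1)\,dt\le K_A(\varepsilon+\alpha)$$
for $\varepsilon,\alpha\le1$, where $K_A$ depends only on $A$. The error of $\hat F$ is centred Gaussian with covariance between $P$ and $(1+\alpha)P$. With $v'=\operatorname{tr}AP$, it follows that
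$$\pi(t)\le\mathsf E\min\big(|X-\hat F|/\sqrt{v'},\,2\big)+K_A\sqrt\alpha .$$
Once $v'\le1/4$, this implies
$$\pi^2v'\le2\,\mathsf E\min(|X-\hat F|^2,1)+2K_A^2\alpha v' .$$
The function $\pi$ does not depend on $\varepsilon$ or $\alpha$. Hence $v(T)^{-1}\int_0^T\pi^2\,dv\to0$, and the Schwarz inequality completes the proof. ∎

**Proof of Theorem 4.** Divide the time axis into consecutive blocks $k=2,3,\dots$. Block $k$ consists of an interval $I_k$ of length $k^5$, followed by a unit interval $[t_k,t_k+1)$. Let $s_k=\pm1$, and let $z(t)=\pm1$ be a square wave with an integer number of periods on $I_k$. Put
$$\begin{aligned}\theta&=z/k+s_k/k^2,&R(t,x)&=-(1-s_kz/k)\,x&&\text{on }I_k,\\\theta&=s_k,&R(t,x)&=-x&&\text{on }[t_k,t_k+1).\end{aligned}$$
Then $|\theta|\le1$, and (i)–(iii) and (viii) hold with $B=-1$.

Let $F=0$ on $I_k$. On $[t_k,t_k+1)$, let $F$ be the sign of the increment of $U$ over $I_k$. At level $\Sigma'$ this increment has the law $N(s_kk^3,\Sigma'k^5)$. By the Borel-Cantelli lemma, $F-\theta\to0$ a.s., whatever the signs and frequencies.

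Given $X$, we choose the signs and frequencies block by block. On $I_k$ the drift of $Y$ equals
$$-X+zg,\qquad g=k^{-1}-k^{-3}+s_kX/k .$$
Let $\mathsf P_0$ be the law of $Y$ on $[0,t_k]$ when the term $zg$ is omitted on $I_k$. It depends neither on $s_k$ nor on the frequency on $I_k$. Choose $s_k$ so that the event $\mathcal A=\{s_kX(t_k)\le0\}$ has $\mathsf P_0(\mathcal A)\ge1/2$.

Since $\mathsf P_0$ is equivalent to Wiener measure, it has the martingale representation property with respect to the martingale part $W$ of $Y$. Thus
$$1_{\mathcal A}=\mathsf P_0(\mathcal A)+\int_0^{t_k}\psi\,dW,\qquad\mathsf E_0\int_0^{t_k}\psi^2dt<\infty .$$
The true law $\mathsf P$ has a Girsanov density $L$ with respect to $\mathsf P_0$. As $g$ is bounded, $\mathsf E_0L^2$ is bounded independently of the frequency. By the Itô isometry,
$$\mathsf P(\mathcal A)-\mathsf P_0(\mathcal A)=\mathsf E_0\Big(L\int_{I_k}\psi gz\,dt\Big).$$
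When the frequency tends to infinity, $z\to0$ weakly in $L^2(I_k)$. By dominated convergence, the inner integral then tends to $0$ in $L^2(\mathsf P_0)$. A sufficiently high frequency therefore gives $\mathsf P(\mathcal A)\ge1/3$. Later choices do not affect this probability, so
$$\mathsf P\big(|X(t_k)-\theta(t_k)|\ge1\big)\ge1/3\qquad\text{for all }k.\qquad∎$$

Several ingredients of the first proof have earlier sources. Cancelling a mixture of bets by a fixed-point argument is the defensive forecasting of Vovk, Nouretdinov, Takemura and Shafer [15], and (9) is also related to Horstein's median rule [7]. Inequalities containing the distance between two predictors, as (6) does, occur in Vovk [14]. Running copies of a learner on fictitious data is a device of Ben-David, Pál and Shalev-Shwartz [3]. The additional element here is the input (10). Its correction to the exact law (4) costs, by (16), an arbitrarily small fraction of the tracking errors, apart from the filter's own large errors.
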